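# A Sharp Worst-Case Bound for a Safeguarded Filter Nonmonotone Adaptive Trust Region Method with Modified BFGS Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Ding and Qu proved that their filter nonmonotone adaptive trust region method satisfies $\liminf\|g_k\|=0$. They assumed that its modified BFGS matrices are bounded and uniformly positive definite, and that a step parameter is small. We remove these three assumptions, after adding a safeguard that is inactive when they hold. If the objective is bounded below with a Lipschitz gradient, and the subproblems are solved to a fixed relative residual, the method reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-6})$ iterations. The exponent 6 is exact in every dimension $n\ge2$. A change in the matrix update lowers the bound to the optimal order $O(\varepsilon^{-2})$. With this update and exact subproblem solutions, convergence to a point with a positive definite, locally Lipschitz Hessian is superlinear.

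**Keywords:** unconstrained optimization; adaptive trust region; nonmonotone; filter; modified BFGS update; worst-case complexity

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains a trial step $d_k$ from the subproblem

$$\min_{d}\ m_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad\|d\|\le\Delta_k,\tag{2}$$

where $B_k$ is symmetric and the norm is Euclidean.

Wang, Ding and Qu [1] combined the radius $\Delta_k=c_k\|g_k\|^\gamma$ and an averaged reduction ratio with the fixed step length of Mo et al. [2], the nonmonotone term of Ahookhosh et al. [3], and the gradient filter of Gould et al. [4,5]. Their matrices come from a modified BFGS formula of Li–Fukushima type [6], which is skipped when the observed curvature is not positive. Their main theorem gives $\liminf\|g_k\|=0$ for $f\in C^2$ with a bounded level set, provided that

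$$vI\preceq B_k\preceq M_1I\ \text{ for all }k,\qquad\delta<\min\{1,v/L\}.\tag{3}$$

Here $v>0$, $\delta$ is the parameter of the fixed step, and $L$ is a Lipschitz constant of the gradient. Condition (3) concerns the output of the algorithm, so it cannot be checked beforehand. No global rate is given.

Trust region convergence with unbounded matrices goes back to Powell [7], who allowed linear growth of $\|B_k\|$. Grapiglia et al. [8] and Rieussec and Bastin [9] cover radii that depend on the gradient. Leconte and Orban [10] and Diouane et al. [11] obtained sharp complexity bounds in terms of the growth rate. These bounds are polynomial for growth exponents below one, but exponential in $\varepsilon^{-2}$ for linear growth. For the update of [1], the available estimate is $\|B_k\|=O(k/\varepsilon)$, so this theory gives no polynomial bound.

Another approach uses the trace of the BFGS matrices. It is due to Powell [12] and was developed by Byrd and Nocedal [13]. It underlies the nonconvex line search theorem of [6] and the complexity bounds of Ding et al. [14] for convex functions. Gertz [15] studied a quasi-Newton trust region method with a Wolfe search. We also use the trace. The difficulty is that it records nothing at iterations without an update, although those iterations can shrink the radius. Lemma 3 below deals with this.

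We prove the following, for a Lipschitz gradient, $f_0-\inf f\le D$, and trial steps satisfying the residual condition (4).

1. With a safeguarded fixed step, the method of [1] needs no part of (3). For small $\varepsilon$ it stops within $O(L^4D^2\varepsilon^{-6})$ iterations. More generally, the shift $\|g_k\|^p$ with $p>0$ gives $O(L^4D^2\varepsilon^{-4-2p})$ (Theorem 1). The safeguard is inactive under (3), and without it the method can cycle (Proposition 1).
2. For every $p>0$ and $n\ge2$, this order in $L$, $D$ and $\varepsilon$ is attained when $B_0$ is a suitable multiple of $LI$ (Theorem 3). The examples never use the safeguard, so they also apply to the original method.
3. A rule that never skips and uses the shift $\min\{1,\sqrt{k+1}\,\|g_k\|\}$ needs $O(\varepsilon^{-2})$ iterations, uniformly in $n$ (Theorem 1). This order is optimal among dimension-free bounds [16]. With exact subproblem solutions, the rule also satisfies the superlinear convergence theorem of [1] without the Dennis–Moré hypothesis made there (Theorem 2).

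As in the BFGS counterexamples of Dai [17] and Mascarenhas [18] and the slow examples of Cartis et al. [19], we first prescribe an iteration and then interpolate it. A recent planar counterexample with an escaping trajectory is due to Diao [20].

Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence. Section 5 contains the worst-case examples, and Section 6 concludes.

## 2. The New Algorithm

The radius is $\Delta_k=c_k\|g_k\|^\gamma$. We require that, for some $\lambda_k\ge0$, the trial step and the residual $e_k=(B_k+\lambda_kI)d_k+g_k$ satisfy

$$\|d_k\|\le\Delta_k,\quad\lambda_k(\Delta_k-\|d_k\|)=0,\quad e_k^Td_k=0,\quad\|e_k\|\le\|g_k\|/16.\tag{4}$$

The exact solution of (2) satisfies (4) with $e_k=0$. A minimizer over a subspace satisfies (4) once its residual is small enough.

Let $N_0=0$, $0\le N_k\le\min\{N,N_{k-1}+1\}$ and $\eta_k\in[0,\eta]$. Define

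$$F_k=\max_{0\le j\le N_k}f_{k-j},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad\hat\rho_k=\frac{R_k-f(x_k+d_k)}{-m_k(d_k)}.$$

Let $\bar\rho_k$ be any convex combination of the ratios $\hat\rho_j$ with $\max\{0,k-m+1\}\le j\le k$, and set

$$c_{k+1}=\begin{cases}\min\{\beta_2c_k,c_{\max}\},&\bar\rho_k\ge\mu_2,\\c_k,&\mu_1\le\bar\rho_k<\mu_2,\\\beta_1c_k,&\bar\rho_k<\mu_1.\end{cases}\tag{5}$$

The filter is a list of gradients. A vector $g$ is *acceptable* if, for every entry $\tilde g$, some component satisfies $|g^{(j)}|\le|\tilde g^{(j)}|-\gamma_g\|\tilde g\|$. When $g$ is added, the entries with $|\tilde g^{(j)}|\ge|g^{(j)}|$ for all $j$ are deleted.

Given a step $s_k$ and a shift $r_k>0$, put $y_k=\nabla f(x_k+s_k)-g_k$. The modified BFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad z_k=y_k+\Big(r_k+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k.\tag{6}$$

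We consider two rules.

**U1.** Fix $p>0$ and take $r_k=\|g_k\|^p$. Apply (6) if $x_{k+1}\ne x_k$ and $y_k^Ts_k>0$. Otherwise set $B_{k+1}=B_k$.

**U2.** Take $r_k=\min\{1,\sqrt{k+1}\,\|g_k\|\}$ and apply (6) at every iteration.

Rule U1 with $p=1$ is the update in [1, Section 5], since the extra factor used there equals one whenever an update is made.

**Algorithm 1.** *Safeguarded filter nonmonotone adaptive trust region method.*

**Step 0.** Choose $x_0$, $B_0\succ0$, $\varepsilon\ge0$, $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $0<c_0\le c_{\max}$, $\gamma,\delta\in(0,1)$, $\eta\in[0,1)$, $\gamma_g\in(0,1/\sqrt n)$, and integers $N\ge0$, $m\ge1$. Set $\bar\alpha=1/(1-\mu_1)$ and $k=0$, and start with an empty filter.

**Step 1.** Stop if $\|g_k\|\le\varepsilon$.

**Step 2.** Compute $d_k$ satisfying (4), and then $\hat\rho_k$ and $\bar\rho_k$. Set $\alpha_k=\min\{\bar\alpha,\,-\delta g_k^Td_k/d_k^TB_kd_k\}$.

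**Step 3.** Use the first case that applies.

- (a) If $\hat\rho_k\ge\mu_1$, set $s_k=d_k$ and $x_{k+1}=x_k+s_k$.
- (b) If $\hat\rho_k>0$ and $\nabla f(x_k+d_k)$ is acceptable, add it to the filter, and set $s_k=d_k$ and $x_{k+1}=x_k+s_k$.
- (c) If $f(x_k+\alpha_kd_k)\le R_k+\frac12\alpha_kg_k^Td_k$, set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.
- (d) Otherwise set $s_k=d_k$ and $x_{k+1}=x_k$.

**Step 4.** Compute $c_{k+1}$ by (5) and $B_{k+1}$ by the chosen rule. Increase $k$ by one and go to Step 1.

The *safeguard* consists of the cap $\bar\alpha$ and the test in (c). The condition $\hat\rho_k>0$ in (b) is the one stated in [1, Section 2]. An iteration uses at most two function values and two gradients.

For an integer $K\ge1$ such that iterations $0,\dots,K-1$ are executed, we use three subsets of $\{0,\dots,K-1\}$:

$$\mathcal P=\{k:\text{(a) or (c) is used}\},\qquad\mathcal A=\{k:\text{(b) is used}\},\qquad\mathcal U=\{k:\text{(6) is applied}\}.$$

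## 3. Convergence Analysis

**Assumption 1.** Let $\mathcal L=\{x:f(x)\le f_0\}$. There are positive constants $D$, $G$ and $L$ such that:

**A1.** $f\ge f_0-D$ and $\|\nabla f\|\le G$ on $\mathcal L$.

**A2.** $\nabla f$ is $L$-Lipschitz on a convex set containing all points within distance $c_{\max}G^\gamma$ of $\mathcal L$.

**Remark 1.** Assumption 1 holds if $f\in C^2$ and $\mathcal L$ is bounded, as in [1]. It also holds, with $G=\sqrt{2LD}$, if $f$ is bounded below and $\nabla f$ is globally Lipschitz.

Assumption 1 is in force throughout this section. The letter $C$ denotes constants depending only on $\mu_1,\beta_1,\beta_2,\delta,\eta,N,m$. Constants $C'$ may also depend on $\mu_2,\gamma,c_0,p,L,D,G$ and $b=\|B_0\|$. We set

$$a_k=-g_k^Td_k,\qquad\Lambda=\frac L{2(1-\mu_2)},\qquad Q=\Big(\frac{\beta_2}{\beta_1}\Big)^m,\qquad\sigma=\frac{\beta_2}{\beta_2-1}.$$

Since $z_k^Ts_k\ge r_k\|s_k\|^2$, every $B_k$ is positive definite. By (4), $d_k\ne0$ and

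$$a_k=d_k^TB_kd_k+\lambda_k\|d_k\|^2>0,\qquad a_k/2\le-m_k(d_k)\le a_k,\qquad\alpha_k\ge\delta.\tag{7}$$

We also have $R_k-f(x_k+d_k)\ge a_k-\frac L2\|d_k\|^2$. Hence, for $\mu\in(0,1)$,

$$\hat\rho_k<\mu\quad\Longrightarrow\quad a_k\le\frac{L\|d_k\|^2}{2(1-\mu)}.\tag{8}$$

**Remark 2.** Suppose that (3) holds, with $L$ valid along the steps as in [1]. If $\hat\rho_k<\mu_1$, then (8) shows that $\alpha=\delta a_k/d_k^TB_kd_k$ is less than $\bar\alpha$. Moreover,
$$f(x_k+\alpha d_k)\le f_k-\alpha a_k\Big(1-\frac{\delta L}{2v}\Big)\le R_k-\frac{\alpha a_k}2.$$
The safeguard is therefore inactive, and Algorithm 1 with U1 and $p=1$ is the method of [1].

**Lemma 1.** *The sequence $\{F_k\}$ is nonincreasing, all iterates lie in $\mathcal L$, and*

$$F_k-F_{k+N+1}\ge(1-\eta)^N(F_k-f_{k+1}).\tag{9}$$

*Furthermore, $R_k-f_{k+1}\ge\frac12\min\{\mu_1,\delta\}a_k$ for $k\in\mathcal P$, and $\sum_{k\in\mathcal P}a_k\le CD$.*

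**Proof.** If the algorithm stops, extend the sequences by repeating the last iterate with $N_k=0$. In all four cases of Step 3 we have $f_{k+1}\le R_k\le F_k$. Thus $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k\le f_0$.

For $j\ge k$ it follows that $f_{j+1}\le\eta F_k+(1-\eta)f_j$, that is, $F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)$. Since $F_{k+N+1}$ is one of $f_{k+1},\dots,f_{k+N+1}$, we obtain (9).

The decrease for $k\in\mathcal P$ follows from (7). Finally, the left sides of (9) sum to at most $(N+1)D$. ∎

Define

$$\kappa_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k},\qquad\varphi_k=\frac{\|z_k\|^2}{z_k^Ts_k},\qquad T=b+\sum_{k\in\mathcal U}(b+\varphi_k).$$

Because $s_k$ is a multiple of $d_k$, the two rank-one terms in (6) have norms $\kappa_k$ and $\varphi_k$.

**Lemma 2.** *We have $\varphi_k\le L+r_k+L^2/r_k$ for $k\in\mathcal U$. Also, $\kappa_k\le\|B_k\|\le T$ for $k<K$, and $\sum_{k\in\mathcal U}\kappa_k\le T$.*

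**Proof.** Write $z_k=ts_k+y_k^\perp$ with $y_k^\perp\perp s_k$. Then $r_k\le t\le L+r_k$ and $\|y_k^\perp\|\le L\|s_k\|$, so $\varphi_k\le t+L^2/t$ gives the first bound. The second follows from $\|B_{k+1}\|\le\|B_k\|+\varphi_k$ for $k\in\mathcal U$.

For the third, let $\Psi(B)$ be the sum of $\max\{\lambda-b,0\}$ over the eigenvalues $\lambda$ of $B$. Subtracting the first rank-one term in (6) leaves a positive semidefinite matrix. By interlacing, the eigenvalues move down through nonoverlapping intervals in $[0,\infty)$ of total length $\kappa_k$. At most $b$ of this length lies below $b$, so $\Psi$ falls by at least $\kappa_k-b$. Adding the second term raises $\Psi$ by at most $\varphi_k$. Now sum over $\mathcal U$, using $\Psi(B_0)=0\le\Psi(B_K)$. ∎

Put $t_k=\Delta_k/\|g_k\|$, and call iteration $k$ *radius-limited* if $\lambda_k\|d_k\|\ge\|g_k\|/2$. In that case

$$\|d_k\|=\Delta_k,\qquad a_k\ge\tfrac12\|g_k\|\Delta_k=\tfrac12t_k\|g_k\|^2.\tag{10}$$

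The next lemma rests on the observation that a very small radius can limit the step only after the matrix has lost a large amount of curvature.

**Lemma 3.** *Choose $\tau_0>0$ such that*

$$\tau_0G^{1-\gamma}<c_0,\qquad16L\bar\alpha Q\tau_0\le\beta_2-1,\qquad512\Lambda Q^2\tau_0\le1.$$

*For $0<\tau\le\tau_0$, at most $\tau T/(\beta_2-1)$ indices $k<K$ are radius-limited with $t_k\le\tau$.*

**Proof.** Let $k$ be such an index. Then $c_k=t_k\|g_k\|^{1-\gamma}<c_0$. By (5), some $j<k$ has $\hat\rho_j<\mu_2$. Take the largest such $j$.

For $j+m\le i<k$ we have $\bar\rho_i\ge\mu_2$. The cap in (5) is not reached at these iterations, since otherwise $c_k=c_{\max}$. Thus $c_{i+1}=\beta_2c_i$ for these $i$, while $c_{i+1}\ge\beta_1c_i$ always. Therefore

$$c_i\le Q\beta_2^{\,i-k}c_k,\qquad j\le i\le k.$$

Let $\Gamma=\max_{j\le i\le k}\|g_i\|$. As $c_k\Gamma^\gamma\le t_k\Gamma$, we get $\Delta_i\le Q\beta_2^{\,i-k}t_k\Gamma$. Summing $\|x_{i+1}-x_i\|\le\bar\alpha\Delta_i$ gives

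$$\|g_i-g_k\|\le\frac{L\bar\alpha Qt_k\Gamma}{\beta_2-1}\le\frac\Gamma{16},\qquad j\le i\le k.$$

Hence $\Gamma\le2\|g_k\|$, and

$$\|g_j-g_k\|\le\tfrac18\|g_k\|,\qquad\|e_j\|\le\tfrac18\|g_k\|,\qquad\|d_j\|\le2Q\beta_2^{\,j-k}t_k\|g_k\|.\tag{11}$$

By (7) and (8), $d_j^TB_jd_j\le\Lambda\|d_j\|^2$ and $\lambda_j\le\Lambda$. In particular, $\lambda_j\|d_j\|\le\|g_k\|/8$.

Set $u=d_k/\|d_k\|$. By (10), $-g_k^Tu\ge\|g_k\|/2$. Using $B_jd_j=-g_j-\lambda_jd_j+e_j$ and (11), we find $u^TB_jd_j\ge\|g_k\|/8$. The Cauchy–Schwarz inequality for $B_j$ now yields

$$u^TB_ju\ge\frac{\|g_k\|^2}{64\Lambda\|d_j\|^2}\ge\frac{\beta_2^{2(k-j)}}{256\Lambda Q^2t_k^2}\ge\frac{2\beta_2^{\,k-j}}{t_k}.$$

On the other hand, $u^TB_ku\le a_k/\Delta_k^2\le1/t_k$. Consequently, by (6),

$$\sum_{i\in\mathcal U,\ j\le i<k}\kappa_i\ \ge\ u^T(B_j-B_k)u\ \ge\ \frac{\beta_2^{\,k-j}}{t_k}\ \ge\ \frac{(\beta_2-1)(k-j)}\tau.\tag{12}$$

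Group the indices under consideration by their value of $j$, and take the largest $k$ in each group. That group has at most $k-j$ members. The intervals $[j,k)$ of different groups are disjoint, by the choice of $j$. Summing (12) over the groups and applying Lemma 2 proves the claim. ∎

Call iteration $k$ *$\tau$-poor* if $a_k<\tau\|g_k\|^2/8$, and put $\tau_1=\min\{\tau_0,1/(\sigma T)\}$.

**Lemma 4.** *For $0<\tau\le\tau_0$, at most $\sigma\tau T$ indices in $\mathcal U$ are $\tau$-poor. No index $k<K$ is $\tau_1$-poor. Moreover,*

$$\tau_1\|g_{K-1}\|^{1-\gamma}\le8c_0\beta_1^{K-1}Q^{|\mathcal P|}.\tag{13}$$

**Proof.** Let $k$ be $\tau$-poor. If it is radius-limited, then $t_k\le\tau$ by (10). Otherwise (4) gives $\|B_kd_k\|\ge\frac7{16}\|g_k\|$, and so $\kappa_k\ge\|B_kd_k\|^2/a_k>1/\tau$.

By Lemma 3, there are at most $\tau T/(\beta_2-1)$ indices of the first kind. By Lemma 2, $\mathcal U$ contains at most $\tau T$ of the second kind. This proves the first assertion. For $\tau=\tau_1$, the first bound is less than one, and the second kind is excluded by $\kappa_k\le T$.

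It follows that $\tau_1\|g_k\|^2/8\le a_k\le c_k\|g_k\|^{1+\gamma}$ for $k<K$. If $\bar\rho_k\ge\mu_1$, then one of the last $m$ iterations used case (a). This happens for at most $m|\mathcal P|$ indices, and at every other index $c_{k+1}=\beta_1c_k$. Thus $c_{K-1}\le c_0\beta_1^{K-1}Q^{|\mathcal P|}$, which gives (13). ∎

**Lemma 5.** *If $\|g_k\|>\varepsilon>0$ for all $k\le K$, then $|\mathcal A|\le\big(1+2\gamma_g^{-1}\log(1+G/\varepsilon)\big)^n$.*

**Proof.** Suppose that $g$ is added to the filter before $g'$. When $g'$ is tested, the filter contains an entry $\tilde g$ with $|\tilde g^{(j)}|\le|g^{(j)}|$ for all $j$, because domination is transitive. We have $\|\tilde g\|\ge(|\tilde g^{(j)}|+\varepsilon)/2$ for every $j$. Acceptability therefore gives, for some $j$,

$$|g'^{(j)}|+\varepsilon\le(1-\gamma_g/2)(|\tilde g^{(j)}|+\varepsilon)\le(1-\gamma_g/2)(|g^{(j)}|+\varepsilon).$$

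So the vectors with components $\log(1+|g^{(j)}|/\varepsilon)$ are more than $\gamma_g/2$ apart in the maximum norm. They lie in a cube of side $\log(1+G/\varepsilon)$, and the bound follows. ∎

**Theorem 1. (Global Convergence and Complexity)** *Suppose that Assumption 1 holds. Let $K_\varepsilon$ be the first index at which Algorithm 1 has $\|g_k\|\le\varepsilon$.*

*(i) Under U1, there is $\varepsilon_0>0$, depending only on the parameters and on $n,L,D,G,\|B_0\|$, such that*
$$K_\varepsilon\le CL^4D^2\varepsilon^{-4-2p}\qquad(0<\varepsilon\le\varepsilon_0).$$

*(ii) Under U2, $K_\varepsilon\le C'\varepsilon^{-2}$ for $0<\varepsilon\le1$.*

*The constants $C$ and $C'$ do not depend on $n$. Under either rule with $\varepsilon=0$, the algorithm stops at a stationary point or $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Let $0<\varepsilon\le1$, and suppose that $\|g_k\|>\varepsilon$ for all $k\le K$. It suffices to bound $K$.

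By Lemma 1, at most $CD/(\tau\varepsilon^2)$ indices in $\mathcal P$ are not $\tau$-poor. Apply Lemma 4, first with $\tau=\min\{\tau_0,\varepsilon^{-1}\sqrt{D/T}\}$ and then with $\tau=\tau_1$. This gives

$$|\mathcal P\cap\mathcal U|\le C\varepsilon^{-1}\sqrt{DT}+C'\varepsilon^{-2},\qquad|\mathcal P|\le CDT\varepsilon^{-2}+C'\varepsilon^{-2}.\tag{14}$$

Taking logarithms in (13), we also have

$$K\le C|\mathcal P|+C'\log\big((2+T)/\varepsilon\big).\tag{15}$$

We shall use the fact that $X\le Y\sqrt X+Z$ implies $X\le Y^2+2Z$.

*Case 1: rule U1.* Here $\varepsilon^p\le r_k\le G^p$ and $\mathcal U\subset\mathcal P\cup\mathcal A$. For small $\varepsilon$, Lemma 2 gives $T\le2L^2\varepsilon^{-p}(1+|\mathcal U|)$, and Lemma 5 gives $|\mathcal A|\le\varepsilon^{-2}$. By the first inequality in (14),

$$T\le CL^2\varepsilon^{-1-p}\sqrt{DT}+C'\varepsilon^{-2-p}.$$

Since $p>0$, this yields $T\le CL^4D\varepsilon^{-2-2p}$ for small $\varepsilon$. The second inequality in (14), together with (15), proves (i).

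*Case 2: rule U2.* Here $\mathcal P\subset\mathcal U$, $r_k\le1$, and

$$\sum_{k<K}\frac1{r_k}\le K+\frac{2\sqrt K}\varepsilon\le2K+\varepsilon^{-2}.$$

Thus $2+T\le C'X$, where $X=K+\varepsilon^{-2}$. The logarithm in (15) is at most $2\sqrt{2+T}/\varepsilon$. Combining (15) with the first inequality in (14) gives $X\le C'\varepsilon^{-1}\sqrt X+C'\varepsilon^{-2}$, which proves (ii). ∎

## 4. Local Convergence

The factor $\sqrt{k+1}$ in U2 keeps the shift large while progress is slow. We now show that it does not obstruct fast local convergence. We use the following result of Byrd and Nocedal [13, Theorem 3.2].

*Let $B_0\succ0$, and let $\{B_k\}$ be generated by the BFGS formula from pairs $(s_k,z_k)$ with $z_k^Ts_k>0$. Suppose that $\sum_k\|z_k-G_*s_k\|/\|s_k\|<\infty$ for a symmetric matrix $G_*\succ0$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-G_*)s_k\|=o(\|s_k\|)$.*

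**Theorem 2. (Superlinear Convergence)** *Suppose that Assumption 1 holds. Let Algorithm 1, with U2, $\varepsilon=0$ and exact solutions of (2), generate an infinite sequence converging to $x^*$. Assume that $\nabla^2f$ exists and is Lipschitz near $x^*$, and that $G_*=\nabla^2f(x^*)\succ0$. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof.** By Theorem 1, $\nabla f(x^*)=0$. Put $f^*=f(x^*)$. Then $F_k$ decreases to $f^*$. For large $k$, the quantities $\|g_k\|^2$, $\|x_k-x^*\|^2$ and $f_k-f^*$ are within constant factors of each other. Also, $\|s_k\|\le\bar\alpha c_{\max}\|g_k\|^\gamma\to0$. Hence, for large $k$,

$$z_k=(\bar G_k+r_kI)s_k,\qquad\bar G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt\succ0.\tag{16}$$

Thus $\varphi_k\le\|\bar G_k\|+1$ for large $k$, and $T=O(K)$.

We first prove R-linear convergence. Fix $\theta>0$ with $\beta_1Q^{2\theta}<1$. Then fix $\tau\in(0,\tau_0]$ such that $\sigma\tau T\le\theta K$ for all $K$. For each $K$ there are two cases.

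*Case 1: $|\mathcal P|\le2\theta K$.* By (13), $\|g_{K-1}\|^{1-\gamma}=O\big(K(\beta_1Q^{2\theta})^K\big)$.

*Case 2: $|\mathcal P|>2\theta K$.* By Lemma 4, at least $\theta K$ indices in $\mathcal P$ are not $\tau$-poor. For every sufficiently large such index $k$, Lemma 1 gives

$$F_k-f_{k+1}\ge(1-\eta)(F_k-f_k)+\tfrac\tau{16}\min\{\mu_1,\delta\}\|g_k\|^2\ge\theta'(F_k-f^*),$$

with a fixed $\theta'\in(0,1)$. By (9), $F_{k+N+1}-f^*\le\big(1-(1-\eta)^N\theta'\big)(F_k-f^*)$. We can select at least $\theta K/(N+1)-O(1)$ of these indices, at least $N+1$ apart and all below $K-N-1$. So $F_{K-1}-f^*$, and with it $\|g_{K-1}\|$, is exponentially small in $K$.

The constants in both cases are independent of $K$, so $\|g_k\|\to0$ R-linearly. By (16),

$$\frac{\|z_k-G_*s_k\|}{\|s_k\|}=O\big(\|x_k-x^*\|+\|g_k\|^\gamma+\sqrt{k+1}\,\|g_k\|\big),$$

which is summable. The quoted result shows that $B_k$ and $B_k^{-1}$ are bounded and that $\|(B_k-G_*)d_k\|=o(\|d_k\|)$.

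Taylor's formula now gives $f_k-f(x_k+d_k)=-m_k(d_k)+o(\|d_k\|^2)$, while $-m_k(d_k)\ge\frac12d_k^TB_kd_k$. Hence $\liminf\hat\rho_k\ge1$, and $c_k$ is eventually nondecreasing. Since $\gamma<1$, we get $\|B_k^{-1}g_k\|<\Delta_k$ for large $k$. For such $k$, $x_{k+1}-x_k=d_k=-B_k^{-1}g_k$, and

$$g_{k+1}=(G_*-B_k)d_k+o(\|d_k\|)=o(\|g_k\|).$$

This is equivalent to the assertion. ∎

## 5. Worst-Case Examples

We now show that Theorem 1(i) is sharp. The example has two phases. In the first, the gradient is almost orthogonal to the step and almost reverses at each iteration. For $p=1$, about $\varepsilon^{-3}$ such steps create an eigenvalue of order $\varepsilon^{-4}$. In the second phase, the gradient is constant along the path. All updates are then skipped, and each step lowers $f$ by only about $\varepsilon^6$.

For a $2\times2$ matrix $B\succ0$ and a unit vector $g$, define

$$s=-B^{-1}g,\qquad h=\|s\|,\qquad q=-g^Ts/h,\qquad M=h\det B/q.$$

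In a suitable orthonormal frame, which we call the *local frame*, we have $s=(h,0)$ and $g=-(q,\chi)$ with $\chi=\sqrt{1-q^2}$. In this frame,

$$B-\frac{Bss^TB}{s^TBs}=B-\frac{gg^T}{qh}=\operatorname{diag}(0,M).\tag{17}$$

Indeed, the left side annihilates $s$, and its remaining entry is determined by $\det B$.

**Lemma 6.** *There is an absolute constant $q_*\in(0,1)$ with the following property. Let $r>0$, $rh\le q\le q_*$ and $Mhq\ge1$. Then there is a unit vector $g_+$ with $(g_+-g)^Ts>0$ such that the BFGS update $B_+$ with $z=g_+-g+rs$ satisfies*

$$rh_+\le q_+\le0.6(q+rh),\qquad M_+h_+q_+\ge1,\qquad M_+\ge M+\frac1{4hq},$$

*where the subscript $+$ refers to $(B_+,g_+)$. The angle between $s$ and $s_+$ is acute, and its tangent $w$ satisfies*

$$w\le\min\{2q,\,4/(Mh)\},\qquad h_+=h/\sqrt{1+w^2}.$$

**Proof.** We work in the local frame. All $O$-terms have absolute constants, and $q_*$ is taken small enough to absorb them.

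Put $A=(q+rh)/2\in[q/2,q]$. For $\omega\in[0,7/5]$, let

$$q'=A(1-\omega),\qquad\chi'=\sqrt{1-q'^2},\qquad g_+=(-q',\chi').$$

Then $z=(\xi,\zeta)$, where $\xi=A(1+\omega)$ and $\zeta=\chi+\chi'=2+O(q^2)$. By (17), $B_+=\operatorname{diag}(0,M)+zz^T/(\xi h)$, and so $\det B_+=M\xi/h$.

The vector $s_+=\frac h{1+w^2}(1,-w)$ solves $B_+s_+=-g_+$ if and only if

$$q'w^2+\zeta w=2A\omega,\qquad\frac{Mhw}{1+w^2}=\chi'+\zeta\,\frac{1-\omega}{1+\omega}.\tag{18}$$

The first equation is solved by

$$w=\frac{4A\omega}{\zeta+\sqrt{\zeta^2+8A\omega q'}}=A\omega\,(1+O(q^2)),$$

which is continuous in $\omega$. Substitute this into the second equation. At $\omega=0$, its left side is zero and its right side is positive. At $\omega=7/5$, its left side is at least $0.7-O(q^2)$, because $MhA\ge1/2$, while its right side is $2/3+O(q^2)$. So (18) holds for some $\omega\in(0,7/5)$, and then

$$MhA\omega=\frac{3-\omega}{1+\omega}\,(1+O(q^2)).\tag{19}$$

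The assertions on $w$ and $h_+$ follow. Also $|q'|<q$, so $(g_+-g)^Ts=(q-q')h>0$ and $\chi'>\chi$. Next,

$$q_+=\frac{q'+\chi'w}{\sqrt{1+w^2}}=A\,(1+O(\omega q^2))\le0.6(q+rh).$$

Using $\det B_+=M\xi/h$, (19) and $\omega<7/5$, we obtain

$$M_+h_+q_+=\frac{MhA(1+\omega)}{1+w^2}=\frac{3-\omega}\omega(1+O(q^2))\ge1,$$

$$M_+=M(1+\omega)(1+O(\omega q^2))\ge M+\frac{M\omega}2\ge M+\frac1{4hq}.$$

It remains to prove $q_+\ge rh_+$, that is, $q'+\chi'w\ge rh$. The first equation in (18) reads $2q'+q'w^2+\zeta w=q+rh$. Therefore

$$2(q'+\chi'w-rh)=(q-rh)+w(\chi'-\chi-q'w).$$

This is nonnegative if $q'\le0$. If $q'>0$, the same equation gives $2(q-q')\ge\zeta w$. Then $\chi'-\chi=(q-q')(q+q')/\zeta\ge q'w$, and the expression is again nonnegative. ∎

**Theorem 3. (Sharpness)** *There are absolute constants $L_0,c_*>0$ with the following property. Fix $n\ge2$, $p,b,D>0$, and any parameters of Algorithm 1. Use U1, $B_0=bI$ and exact solutions of (2). For every sufficiently small $\varepsilon>0$, there is $f\in C^\infty(\mathbb R^n)$ with bounded level sets such that*

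$$\|\nabla^2f\|\le L:=L_0b,\qquad f(x_0)-\inf f\le D,\qquad K_\varepsilon\ge c_*L^4D^2\varepsilon^{-4-2p}.$$

*All iterations counted in this lower bound use case (a) of Step 3.*

**Proof.** We may take $x_0=0$. Set

$$\nu=\min\{q_*/5,1/100\},\qquad E=2\varepsilon/\nu,\qquad r=E^p/b,\qquad H=Db/E^2.$$

We seek $f$ in the form $f(x)=(E^2/b)\hat f(bx/E)$. Full quasi-Newton steps for $f$ correspond to full steps for $\hat f$ with initial matrix $I$ and shift $r\|g_k\|^p$. In Parts 1–3, all quantities refer to $\hat f$, and the iterates lie in the plane of the first two coordinates. The matrices remain block diagonal, so we follow only their leading $2\times2$ block. Note that $r\to0$ and $H\to\infty$ as $\varepsilon\to0$.

*Part 1: growth of the matrix.* Take $g_0=(-\nu,0)$, so that $s_0=(\nu,0)$, and take $g_1=(0,1)$. Then $y_0^Ts_0>0$ and $z_0=(\nu',1)$, with $\nu'=\nu(1+r\nu^p)\in[\nu,2\nu]$. Thus

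$$B_1=\operatorname{diag}(0,1)+\frac{z_0z_0^T}{\nu\nu'},\qquad s_1=(1/\nu',-1),\qquad\det B_1=\nu'/\nu\ge1.$$

It follows that $1/(2\nu)\le h_1\le2/\nu$, $q_1=1/h_1$ and $M_1h_1q_1\ge1$. For small $\varepsilon$ we also have $rh_1\le q_1$.

Define $g_2,\dots,g_J$ by repeated use of Lemma 6, where $J=\lfloor H/(8rh_1^2)\rfloor$. The lemma remains applicable because, by induction, $h_k\le h_1$ and

$$q_k\le0.6^{k-1}q_1+1.5rh_1\le2.5q_1\le q_*.\tag{20}$$

There is $k_0=O(\log(1/r))$ such that $q_k\le2rh_1$ for $k\ge k_0$. Hence

$$M_k\ge\frac{k-k_0}{8rh_1^2},\qquad k_0\le k\le J.\tag{21}$$

Use $w_k\le2q_k$ for $k\le k_0$, and $h_kw_k\le4/M_k$ for $k>k_0$. For small $\varepsilon$, this gives

$$\sum_{k=1}^{J-1}h_kw_k\le5+3rh_1^2k_0+32rh_1^2(1+\log J)\le6.$$

Since $h_k-h_{k+1}\le h_kw_k$, we get $h_k\ge h_1-6\ge h_1/2$, and then $\sum w_k\le12/h_1\le24\nu$. So each of $s_0,\dots,s_J$ makes an angle of at most $26\nu$ with the positive first axis.

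*Part 2: skipped updates.* In the local frame at iteration $J$, choose $g_{J+1}=(0,1)$. Then $y_J^Ts_J>0$ and $z_J=(\xi,\zeta)$, with $r\le\xi\le3rh_1$ and $1\le\zeta\le2$. By (17),

$$s_{J+1}=M_J^{-1}(\zeta/\xi,-1),\qquad-g_{J+1}^Ts_{J+1}=1/M_J.$$

As $\varepsilon\to0$, the angle between $s_J$ and $s_{J+1}$ tends to zero. So does $\|s_{J+1}\|$, because $rM_J\to\infty$ by (21).

Put $K=J+1+\lfloor HM_J/4\rfloor$, and set $g_k=g_{J+1}$ for $J+1\le k\le K$. For $J+1\le k<K$ we have $y_k=0$, so U1 keeps the matrix and repeats the same step. For small $\varepsilon$ we have $J\ge2k_0$. By (21), $K$ is then at least an absolute constant times

$$H^2/r^2=b^4D^2E^{-4-2p}.\tag{22}$$

Prescribe the values $f_0=0$ and $f_{k+1}=f_k+g_k^Ts_k$. By (20),

$$f_0-f_K\le\nu^2+2.5+1.5rh_1^2J+H/4\le4+H/2.\tag{23}$$

*Part 3: interpolation.* Form a list of nodes $\bar x_i$, with values $\bar f_i$ and gradients $\bar g_i$. It begins with $x_0,\dots,x_{J+1}$ and their data. It continues at unit spacing along the ray from $x_{J+1}$ in the direction $s_{J+1}$, until $x_K$ is passed. At these added nodes, take the data of the affine function $\ell(x)=f_{J+1}+g_{J+1}^T(x-x_{J+1})$.

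From each node to the next, the first coordinate increases by at least $\nu$, while the distance and the change in value are at most $2/\nu$. Also, $\|\bar g_i\|\le1$.

Choose a smooth partition of unity $\{\psi_i\}$ in the first coordinate, with $\psi_i=1$ near $\bar x_i^{(1)}$. We require that only $\psi_i$ and $\psi_{i+1}$ be nonzero between $\bar x_i^{(1)}$ and $\bar x_{i+1}^{(1)}$, and that the first and last functions equal one on the outer half-lines. Since the gaps are at least $\nu$, the first two derivatives can be bounded by absolute constants. Fix a smooth, compactly supported function $\vartheta$ with $\vartheta(t)=t$ for $|t|\le3/\nu$. Put

$$u_i(x)=\bar f_i+\vartheta\big(\bar g_i^T(x-\bar x_i)\big),\qquad\hat f(x)=\sum_i\psi_i(x^{(1)})\,u_i(x)+\sum_{j=1}^n\Theta(x^{(j)}).$$

Here $\Theta\ge0$ is smooth and coercive, satisfies $0\le\Theta''\le1$, and vanishes on an open interval containing all coordinates of all nodes.

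The function $\hat f$ has the prescribed value and gradient at each node. It equals $\ell$ near the segment $[x_{J+1},x_K]$, so it interpolates all the data.

On the strip between consecutive nodes, the first sum equals $u_i+\psi_{i+1}(u_{i+1}-u_i)$. The difference $u_{i+1}-u_i$, and the first two derivatives of each $u_i$, are bounded by absolute constants. Hence $\|\nabla^2\hat f\|\le L_0$ for an absolute constant $L_0$. The level sets of $\hat f$ are bounded. By (23), $\inf\hat f\ge-H/2-O(1)\ge-H$ for small $\varepsilon$.

*Part 4: the algorithm follows this sequence.* Return to $f$. We have $\|\nabla^2f\|\le L_0b$, $f(x_0)-\inf f\le D$, and $\|g_k\|\ge\nu E=2\varepsilon$ for $k\le K$. The steps have length at most $2E/(\nu b)$, which is less than $c_0(2\varepsilon)^\gamma$ for small $\varepsilon$.

Thus, if $c_k\ge c_0$, the full step solves (2). Its actual reduction is $a_k$ and its predicted reduction is $a_k/2$, so $\hat\rho_k\ge2$. By induction, every iteration $k<K$ uses case (a), has $\bar\rho_k\ge2$, and gives $c_{k+1}\ge c_0$. Therefore $K_\varepsilon>K$, and (22) completes the proof. ∎

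Finally, we show that the safeguard cannot simply be dropped from Theorem 1.

**Proposition 1.** *Fix any parameters, and use U1 with $p=1$, $n=1$ and $B_0=1$. Suppose that the fixed step is always taken when (a) and (b) fail. Then there is a coercive polynomial for which the iterates are periodic and none is stationary.*

**Proof.** Measure positions and gradients in units of a small $E\in(0,1)$, so that the shift is $E|g_k|$. Put $t=1/(2+E)$, and choose $J\ge m$ with $\beta_1^m\beta_2^{J-m}\ge1$. We prescribe the following half-cycle.

1. Start at $0$ with gradient $-1$ and $B=1$. The trial point $1$ is rejected, and the fixed step leads to $\delta$.
2. Take $J$ unit steps, with gradient $-1$ at $\delta,\dots,\delta+J-1$ and gradient $1$ at $\delta+J$. Only the last of these steps updates the matrix, giving $B=2+E$.
3. The next step is $-t$. Prescribe the gradient $(1+2E)t$ at its end. The update gives $B=(1-E)+E=1$.
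4. The next step leads to $X=\delta+J-2+2t$. Prescribe the gradient $1$ there, so that the update is skipped.

The state at $X$ is the mirror image of the initial state. Reflecting the half-cycle by $x\mapsto X-x$ therefore closes the cycle. A coincidence between two of the listed or reflected points, other than the common endpoints, is a nontrivial affine equation in $t$. So the points are distinct for all but finitely many $E$.

Choose the values so that each full step lowers $f$ by $a_k$, and each fixed step raises $f$ by the total of these decreases over a half-cycle. Give the two rejected points values above all the others. Then $\hat\rho_k<0$ at the rejections and $\hat\rho_k\ge2$ elsewhere. The choice of $J$ gives $c_k\ge\beta_1^mc_0$ for all $k$, so the radius is inactive for small $E$.

Hermite interpolation provides a polynomial with these data. Adding a high even power of the nodal polynomial makes it coercive without changing the data. ∎

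## 6. Conclusions

Once the fixed step is safeguarded, the convergence theorem of [1] needs neither bounds on the modified BFGS matrices nor a relation between $\delta$ and $L$. For objectives that are bounded below with a Lipschitz gradient, the exact worst-case exponent in dimension $n\ge2$ is 6. No positive power of $\|g_k\|$ in the shift brings it down to 4 while updates are skipped as in U1. Rule U2 attains the optimal exponent 2 and converges superlinearly under the conditions of Theorem 2.

Three restrictions remain. We prove $\liminf\|g_k\|=0$ with a rate, not convergence of the whole gradient sequence. The analysis uses the residual condition (4) and does not cover steps that only achieve Cauchy decrease. The functions in Theorem 3 depend on $\varepsilon$, and their level sets are not bounded uniformly in $\varepsilon$.
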